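# Isomorphisms of concept classes induced by discrete undirected graphical models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A discrete undirected graphical model induces a class of binary classifiers. Merging two adjacent variables that have the same remaining neighbours does not change this class. We prove that there are no other coincidences: the one-inclusion graph of the class, with all labels erased, determines the underlying graph and the number of values of each variable up to such mergers. The same holds for all hierarchical log-linear models, and with the face lattice of the marginal polytope in place of the one-inclusion graph. We also determine the full symmetry group of every discrete undirected graphical model, with a normal form for its elements and a formula for its order. For general graphs this group was known only when the numbers of values are generic.

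**KEYWORDS**

Discrete undirected graphical models; concept classes; one-inclusion graphs; marginal polytopes; group of invariance

## 1. Introduction

Learning theory treats a concept class as a set system. Its VC dimension, the sizes of its compression schemes and its one-inclusion graph are unaffected when the domain points are renamed. Two statistical models that look different may therefore pose the same learning problem.

A discrete undirected graphical model (UGM) induces a concept class through the comparison of two of its distributions. Li and Yang (2018) computed the VC dimensions of these classes, and Varando et al. (2018) studied their expressive power. Luo and Li (2023) examined their one-inclusion graphs and built labelled compression schemes for three families. To reach the third family, they regarded a group of variables lying in the same cliques as one variable. Their argument rests on the fact that different graphs can induce the same class.

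The closest earlier work concerns symmetries of a single model. Aoki and Takemura (2008) introduced the group of invariance, which consists of all permutations of the sample space that preserve the model. Sei et al. (2009) proved that for a hierarchical model with generic numbers of values it is a generalized wreath product in the sense of Bailey et al. (1983). They require the maximal marginal tables to have different sizes, and they allow at most one binary variable. Deza et al. (1991) found the symmetries of the cut polytope, which corresponds to the binary model with all pairwise interactions. Bui et al. (2013) studied symmetries that permute the variables. Björner et al. (1990) showed that a simple oriented matroid is determined up to reorientation by its tope graph. Our one-inclusion graphs are not tope graphs, and an oriented matroid does not come with variables.

This leads to the following question. Is merging variables the only way in which two UGMs can induce isomorphic concept classes? An isomorphism may be any bijection of sample spaces, and it need not carry variables to variables or cliques to cliques. We show that the answer is nevertheless yes, for all hierarchical models and all numbers of values (Theorem 3.7). We then describe all the symmetries of a family of models containing every UGM and every model treated by Sei et al. (Theorem 3.9). The two statements resemble the theorems of Droms (1987) and Laurence (1995) on graph groups, although our proofs do not use them.

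Section 2 fixes notation. Section 3 recovers the log-linear space from the one-inclusion graph, recovers the graph from that space, and computes the symmetry group. Section 4 discusses what remains open.

## 2. Preliminaries

This section collects the definitions and two elementary lemmas.

### 2.1. Discrete UGMs and hierarchical models

Let $V$ be a nonempty finite set of vertices. Vertex $v$ takes values in $[k_v]=\{0,\dots,k_v-1\}$, where $k_v\ge2$, and is *binary* if $k_v=2$. For $S\subseteq V$ put $\mathcal X_S=\prod_{v\in S}[k_v]$ and $N_S=|\mathcal X_S|$. Write $\mathcal X=\mathcal X_V$ and $N=N_V$. The *support* of a function or vector is the set on which it is nonzero.

A *hierarchical model* is a pair $(\Delta,k)$, where $\Delta$ is a simplicial complex on $V$ containing all singletons. Its maximal faces are called *facets*. A UGM is the case in which the facets are the cliques (maximal complete subgraphs) of a graph.

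A *cylinder* is a set $\{y\in\mathcal X:y_K=x_K\}$ with $K$ a facet. It has $N/N_K$ points. Let $L\subseteq\mathbb R^{\mathcal X}$ be the span of the indicators of cylinders, and let $\mathscr P^+$ be the set of positive distributions $P$ with $\log P\in L$. The *marginal polytope* has one vertex for each $x\in\mathcal X$, namely the 0–1 vector listing the cylinders that contain $x$. Its faces correspond to the zero sets of the nonnegative functions in $L$.

We say that $u$ *dominates* $v\ne u$ if every facet containing $v$ contains $u$. In a graph, this means that the closed neighbourhood of $u$ contains that of $v$. Let $U(v)$ be the set of vertices dominating $v$. Two vertices are *twins* if each dominates the other.

Replacing each class $S$ of twins by one vertex with $N_S$ values leaves $L$ unchanged. The result has no twins and is called the *reduced form*. The reduced form of a UGM is again a UGM. An *isomorphism of models* is an isomorphism of complexes that preserves the numbers $k_v$.

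We call a model *tame* if every minimal non-face with at least three vertices contains at most one binary vertex. Every UGM is tame, since its minimal non-faces are pairs. So is every model with at most one binary vertex.

### 2.2. Interaction spaces

Let $F_S$ be the space of real functions of $x_S$ that have mean zero in each coordinate of $S$. We have the standard orthogonal decompositions (Lauritzen, 1996)

$$\mathbb R^{\mathcal X}=\bigoplus_{S\subseteq V}F_S,\qquad L=\bigoplus_{S\in\Delta}F_S. \tag{1}$$

The projection $f_S$ of $f$ on $F_S$ is its *$S$-component*. Identify $\mathcal X$ with $\prod_v\mathbb Z/k_v\mathbb Z$. The complexification of $F_S$ is then spanned by the characters $\chi_\xi(x)=\exp(2\pi i\sum_v\xi_vx_v/k_v)$ with $\operatorname{supp}\xi=S$.

For $z\in\mathcal X_{V\setminus S}$, the *slice* $f(\cdot,z)$ is a function on $\mathcal X_S$. Its $D$-component, for $D\subseteq S$, is

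$$\sum_{T:\,T\cap S=D}f_T(\cdot,z). \tag{2}$$

The next lemma is the familiar argument for the minimum distance of Reed–Muller codes.

**Lemma 2.1:** *Let $f\in\mathbb R^{\mathcal X}$, and let $S$ be maximal under inclusion with $f_S\ne0$. Then every slice $f(\cdot,z)$ has $S$-component $f_S$, and $|\operatorname{supp}f|\ge N/N_S$.*

**Proof:** Take $D=S$ in (2). In particular, none of the $N/N_S$ slices is zero. ■

### 2.3. Concept classes and one-inclusion graphs

Let $\operatorname{sign}(t)$ be $1$ for $t\ge0$ and $0$ otherwise. The induced concept class is

$$\mathcal C=\{\operatorname{sign}\log(P/Q):P,Q\in\mathscr P^+\}.$$

Its *one-inclusion graph* has vertex set $\mathcal C$, and joins two concepts when they differ at exactly one point. Two classes are *isomorphic* if a bijection of their domains carries one onto the other. A *symmetry* of $\mathcal C$ is a permutation of $\mathcal X$ that preserves $\mathcal C$.

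**Lemma 2.2:** *The all-zero function $\mathbf 0$ is not in $\mathcal C$, and*

$$\mathcal C\cup\{\mathbf 0\}=\{\operatorname{sign}f: f\in L\text{ is nowhere zero}\}.$$

**Proof:** Two distributions cannot satisfy $P<Q$ everywhere. Adding a small positive constant makes $\log(P/Q)$ nowhere zero without changing the concept.

Conversely, let $f\in L$ be nowhere zero. If $f>0$, take $P=Q$. If $f$ takes both signs, consider $\sum_xQ(x)e^{f(x)}$ as $Q$ ranges over the connected set of positive product distributions. It approaches $e^{f(x)}$ as $Q$ concentrates at $x$, so it equals $1$ for some $Q$. Take $P=Qe^f$. ■

**Example 2.3:** Two isolated binary vertices induce the class of 13 concepts displayed by Luo and Li (2023). Its one-inclusion graph is the graph of a rhombic dodecahedron with one vertex of degree four removed.

## 3. Isomorphisms of induced concept classes

Throughout this section, primes mark the objects attached to a second hierarchical model $(\Delta',k')$.

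### 3.1. From one-inclusion graphs to log-linear spaces

We first show that erasing the labels of the one-inclusion graph loses nothing.

**Proposition 3.1:** *Every isomorphism between the one-inclusion graphs of $\mathcal C$ and $\mathcal C'$ is induced by a unique bijection $\mathcal X\to\mathcal X'$.*

**Proof:** Among two or three distinct points, one has a value in some coordinate that the others do not share. The indicator of that value lies in $L$. It follows that evaluations at up to three distinct points are linearly independent on $L$. Hence the hyperplanes $H_x=\{f\in L:f(x)=0\}$ are distinct, and so are the hyperplanes $H_x\cap H_y$ of $H_x$, for $y\neq x$. By Lemma 2.2, the regions of the arrangement $\{H_x\}$ correspond to $\mathcal C\cup\{\mathbf 0\}$.

The adjacency graph of the regions of a nonempty central arrangement is the graph of a zonotope. The graph of a $d$-polytope is $d$-connected (Balinski, 1961), so it stays connected when one vertex is deleted; for $d=1$ this is trivial. In particular, the one-inclusion graph of $\mathcal C$ is connected.

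Colour each edge by the point at which its ends differ. The edges of colour $x$ on $\mathcal C\cup\{\mathbf0\}$ correspond to the regions of the arrangement induced on $H_x$. Adjacent regions of $H_x$ differ at a single point, so they give opposite edges of a 4-cycle. Deleting $\mathbf0$ removes at most one edge of colour $x$. The remaining edges of this colour therefore form a nonempty set, connected under the relation of being opposite in a 4-cycle. Conversely, opposite edges of a 4-cycle in a cube have the same colour. Thus the abstract graph determines its colour classes.

An isomorphism $\Phi$ consequently induces a bijection $\pi$ of colours. By connectedness, there is a fixed function $\varepsilon$ with

$$\Phi(c)(\pi x)\equiv c(x)+\varepsilon(x)\pmod 2\qquad(c\in\mathcal C,\ x\in\mathcal X).$$

So $\Phi$ and its inverse preserve complementary pairs. By Lemma 2.2, the all-one concept is the only concept whose complement is absent. It is therefore mapped to the all-one concept, and $\varepsilon=0$. ■

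Let $L_s$ be the span of the indicators of cylinders with at most $s$ points. Then $L_s=\bigoplus_{S\in\Delta_s}F_S$, where $\Delta_s$ consists of the subsets of facets $K$ with $N/N_K\le s$.

**Lemma 3.2:** *Let $f\in L\setminus L_{s-1}$ be nonnegative, with support of size $s$. Then $f\in L_s$, and $f$ is constant on its support. If the model is tame, the support is a cylinder.*

**Proof:** By Lemma 2.1, every maximal $S$ with $f_S\ne0$ satisfies $N/N_S\le s$. Hence $f\in L_s$. Some such $S$ lies outside $\Delta_{s-1}$. For a facet $K\supseteq S$ we then have

$$s\le N/N_K\le N/N_S\le s.$$

So $S=K$, and each slice $f(\cdot,z)$ has exactly one nonzero value $c(z)>0$, at a point $\phi(z)\in\mathcal X_K$. Lemma 2.1 gives

$$f_K=c(z)\prod_{v\in K}\bigl(\mathbf 1[x_v=\phi_v(z)]-1/k_v\bigr)\quad\text{for every }z. \tag{3}$$

Taking norms shows that $c$ is constant.

Suppose that $\phi$ is not constant. Choose $z,\tilde z$ differing in a single coordinate $w\notin K$ such that the set $J=\{v:\phi_v(z)\ne\phi_v(\tilde z)\}$ is nonempty. Corresponding factors in (3) for $z$ and $\tilde z$ are proportional. Hence each $v\in J$ is binary and its factor changes sign, so $|J|$ is even.

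For $v\in J$, the $(K\setminus\{v\})$-components of the two slices are then nonzero and opposite. By (2), $(K\setminus\{v\})\cup\{w\}$ is a face. Therefore a minimal non-face inside $K\cup\{w\}$ contains $J\cup\{w\}$, and the model is not tame. ■

**Proposition 3.3:** *For a bijection $\pi:\mathcal X\to\mathcal X'$, the following are equivalent:*

1. *$\pi$ carries $\mathcal C$ onto $\mathcal C'$;*
2. *$\pi$ is a combinatorial equivalence of the marginal polytopes;*
3. *$\pi$ carries $L$ onto $L'$.*

*If they hold and the second model is tame, then $\pi$ carries cylinders to cylinders.*

**Proof:** Identify the two sample spaces through $\pi$. Lemma 2.2 shows that the third condition implies the first.

If two subspaces containing the constants have the same nowhere-zero sign vectors, then they have the same sign vectors in $\{+,0,-\}^{\mathcal X}$. This is the fact that the topes of an oriented matroid determine its covectors (Björner et al., 1999, Chapter 4). So the first condition implies the second.

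Assume the second condition. We prove $L_s=L'_s$ by induction, starting from $L_0=L_0'=0$. Let $Z$ be a cylinder of size $s$ for a facet $K$ of $\Delta$. By assumption, some nonnegative $f\in L'$ has support $Z$.

In the coordinates of the first model, averaging $f$ over $V\setminus K$ gives a positive multiple of the indicator of one point of $\mathcal X_K$. Hence $f_K\ne0$, and $f\notin L_{s-1}=L'_{s-1}$. Lemma 3.2, applied to the second model, shows that $\mathbf1_Z\in L'_s$. It also shows that $Z$ is a cylinder of that model if the model is tame. Thus $L_s\subseteq L_s'$, and the reverse inclusion is symmetric. Taking $s=N$ finishes the proof. ■

### 3.2. Recovering the underlying graph

In this subsection both models are reduced. We recover the variables from an operator that depends only on the subspace $L$. Let $\Pi$ be the matrix of the orthogonal projection of $\mathbb R^{\mathcal X}$ on $L$, and define

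$$\Theta(x,y)=N\,\Pi(x,y)^2 .$$

Put $\Gamma=\{\gamma\in\mathcal X:\operatorname{supp}\gamma\in\Delta\}$. Since $\Pi(x,y)=N^{-1}\sum_{\gamma\in\Gamma}\chi_\gamma(x-y)$ is real, multiplying it by its conjugate gives

$$\Theta\chi_\xi=r(\xi)\chi_\xi,\qquad r(\xi)=|\{\gamma\in\Gamma:\gamma+\xi\in\Gamma\}|. \tag{4}$$

If $\xi_v\ne0$, then as $\gamma_v$ varies, each entry of $(\gamma_v,\gamma_v+\xi_v)$ vanishes once, and they never vanish together. Thus $r(\xi)$ depends only on $S=\operatorname{supp}\xi$, and we write it as $r(S)$. The *level* of a vertex $v$ is

$$r(v)=r(\{v\})=|\Gamma_v|,\qquad \Gamma_v=\{\gamma:\operatorname{supp}\gamma\cup\{v\}\in\Delta\}.$$

**Lemma 3.4:** *The following statements hold.*

(a) *If $u$ dominates $v$, then $r(u)>r(v)$.*

(b) *If $v\in S$, then $r(S)\le r(v)$.*

(c) *If $u,v\in S$ are distinct and $r(S)=r(u)=r(v)$, then $u$ and $v$ are binary, and exchanging them is an automorphism of the model.*

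**Proof:** (a) We have $\Gamma_v\subseteq\Gamma_u$. As there are no twins, some facet contains $u$ but not $v$. A vector with that support lies in $\Gamma_u\setminus\Gamma_v$.

(b) Fix $\xi$ with support $S$, and let $\gamma$ be counted in (4). If $\gamma_v\ne0$, map $\gamma$ to itself. Otherwise map it to $\gamma+\xi$ with coordinate $v$ reset to zero. This is an injection into $\Gamma_v$.

(c) The injection is now onto, so $\gamma+\xi\in\Gamma$ whenever $\gamma\in\Gamma$ and $\gamma_v\ne0$. Given a face $D\ni v$, take $\gamma$ with support $(D\setminus S)\cup\{v\}$. We obtain

$$(D\cup S)\setminus\{v\}\in\Delta .$$

If $k_v\ge3$, we may also arrange $\gamma_v+\xi_v\ne0$ and obtain $D\cup S\in\Delta$. Then $u$ dominates $v$, contrary to (a). So $v$ is binary, and replacing $v$ by $u$ in a face gives a face. The same holds with $u$ and $v$ exchanged. ■

Let $V_t$, $V_{>t}$ and $V_{\ge t}$ be the sets of vertices with the indicated levels. Call two distinct vertices of $V_t$ *linked* if they lie in a common face $S$ with $r(S)=t$. The connected components of this relation are the *blocks*. By Lemma 3.4(c), a block with more than one vertex consists of binary vertices, and every permutation of it is an automorphism.

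In a tame model all blocks are singletons. Indeed, suppose that $u$ and $v$ are linked. They are not twins, so we may assume that some facet $K$ contains $v$ but not $u$. Both $K$ and $(K\setminus\{v\})\cup\{u\}$ are faces. A minimal non-face in $K\cup\{u\}$ therefore contains the binary vertices $u$ and $v$. It has a third vertex because $\{u,v\}$ is a face.

Suppose now that $\pi$ carries $L$ onto $L'$, and write $x'=\pi(x)$.

**Lemma 3.5:** *Fix $t$ and the values of $x$ on $V_{>t}$. There is a bijection $B\mapsto B^*$ from the blocks in $V_t$ to those in $V'_t$ such that, on the points with these values, $x'_{B^*}$ is the image of $x_B$ under a bijection $\mathcal X_B\to\mathcal X'_{B^*}$.*

**Proof:** Identify the sample spaces through $\pi$. The two models have the same operator $\Theta$, and hence the same spaces

$$E_t=\{f\in L:\Theta f=tf\}=\bigoplus_{S\in\Delta,\ r(S)=t}F_S .$$

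By Lemma 3.4(b), functions in $E_t$ depend only on $V_{\ge t}$. Also $F_{\{v\}}\subseteq E_{r(v)}$. So two points agree on $V_{>t}$ exactly when no function in any $E_j$ with $j>t$ separates them. This is also the condition for agreement on $V'_{>t}$. The same reasoning applies to $V_{\ge t}$ and $V'_{\ge t}$.

With the values on $V_{>t}$ fixed, we thus obtain a bijection $\mathcal X_{V_t}\to\mathcal X'_{V'_t}$. Let $R$ be the space of functions on this set spanned by the constants and the restrictions of functions in $E_t$. In either system of coordinates, $R$ has three properties.

- It contains every function of one coordinate.
- Each of its members is a sum of functions of single blocks.
- For linked vertices $u,v$, it contains a function with a nonzero mixed second difference in $u$ and $v$.

For the last property, restrict $\prod_{w\in S}(\mathbf1[x_w=0]-1/k_w)$, where $S$ is a face that links $u$ and $v$.

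Let $w\in V_t'$. The indicator $\mathbf1[x'_w=a]$ lies in $R$ and takes two values. A sum of nonconstant functions of two or more different blocks takes at least three values. So this indicator depends on just one block of $V_t$. The indicators for different $a$ have disjoint supports, so they depend on the same block.

Let $B^*$ be the set of those $w$ for which this block is $B$. Our bijection is a product of maps $\mathcal X_B\to\mathcal X'_{B^*}$, so each of these maps is bijective. In particular, $B^*$ is nonempty, and every member of $R$ is a sum of functions of the separate $x'_{B^*}$. By the third property, each $B^*$ is a union of blocks. Hence $V'_t$ has at least as many blocks as $V_t$. By symmetry the numbers are equal, so each $B^*$ is one block. ■

Applying Lemma 3.5 at every level gives, for each point $x$, a matching $\beta_x$ between the blocks of the two models. The matching can vary with $x$. The next lemma shows that any one point suffices.

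**Lemma 3.6:** *The two reduced models are isomorphic. If all their blocks are singletons, then $\beta_x$ is an isomorphism for every $x$.*

**Proof:** Fix $x$. In both models, split each vertex with $2^j$ values into $j$ binary twins, keeping them in its block. This changes neither $L$ nor the sets $\mathcal X_B$. Now a block $B$ consists of $\log_2N_B$ binary vertices if $N_B$ is a power of two, and of one vertex otherwise. Every permutation of a block is still an automorphism. We can therefore choose a bijection $\sigma$ of vertices that induces $\beta_x$, and it preserves the numbers of values.

Let $S'$ be a face of the second split model. We show that $\sigma^{-1}(S')$ is a face of the first. List the blocks as $B_1,\dots,B_m$ in order of nondecreasing level, and put $S_i'=S'\cap\beta_x(B_i)$. Let $f_0\in L$ be the indicator of

$$Z=\{y:y'_{S'}=x'_{S'}\}.$$

We construct sets $S_i\subseteq B_i$ with $|S_i|\ge|S'_i|$, and functions $h_i\in F_{S_i}$. Writing $y_{>i}$ for the coordinates in $B_{i+1},\dots,B_m$, we require that

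$$f_i(y_{>i})=\sum_{y_{B_1},\dots,y_{B_i}}f_0(y)\,h_1(y_{B_1})\cdots h_i(y_{B_i}) \tag{5}$$

be nonzero at $x_{>i}$. This holds for $i=0$.

Given $f_{i-1}$, consider the nonzero function $g(a)=f_{i-1}(a,x_{>i})$ on $\mathcal X_{B_i}$. If $g(a)\ne0$, then some $y\in Z$ has $y_{B_i}=a$ and $y_{>i}=x_{>i}$. This point agrees with $x$ at all levels above that of $B_i$. So the bijection of Lemma 3.5 at $x$ sends $a$ to a vector whose $S_i'$-coordinates equal those of $x'$. Consequently

$$|\operatorname{supp}g|\le N_{B_i}/N'_{S'_i}.$$

Choose $S_i$ maximal with $g_{S_i}\ne0$. Lemma 2.1 gives $N_{S_i}\ge N'_{S'_i}$. All vertices of the two blocks have equally many values, so $|S_i|\ge|S_i'|$. With $h_i=g_{S_i}$ we get $f_i(x_{>i})=\|h_i\|^2>0$, completing the step.

For $i=m$, (5) says that $f_0$ is not orthogonal to $h_1\cdots h_m\in F_S$, where $S=\bigcup_i S_i$. By (1), $S$ is a face. Permuting vertices within blocks turns $S$ into a face containing $\sigma^{-1}(S')$.

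The same argument with the models exchanged shows that $\sigma$ is an isomorphism of the split models. Merging twins proves both assertions. ■

**Theorem 3.7:** *For any two hierarchical models, and in particular for any two discrete UGMs, the following are equivalent:*

(a) *their one-inclusion graphs are isomorphic as abstract graphs;*

(b) *their concept classes are isomorphic;*

(c) *their marginal polytopes are combinatorially equivalent;*

(d) *some bijection of sample spaces carries $L$ onto $L'$;*

(e) *their reduced forms are isomorphic.*

**Proof:** Propositions 3.1 and 3.3 show that (a)–(d) are equivalent. Merging twins preserves $L$, so (e) implies (d), and Lemma 3.6 gives the converse. ■

**Example 3.8:** All trees on $n\ge3$ binary vertices induce classes with $2^n$ domain points and VC dimension $2n$ (Li & Yang, 2018). These trees have no twins. By Theorem 3.7, nonisomorphic trees give nonisomorphic one-inclusion graphs.

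### 3.3. Symmetry groups of the induced concept classes

By Propositions 3.1 and 3.3, the symmetry group of $\mathcal C$ is the automorphism group of its one-inclusion graph. It is also the combinatorial automorphism group of the marginal polytope and the group of invariance of the model. We compute it for a reduced tame model.

Let $W$ be the group of permutations $\omega$ of $\mathcal X$ of the form

$$\omega(x)_{\sigma(v)}=\tau_v(x_v)\qquad(v\in V),$$

where $\sigma$ is an automorphism of the model and $\tau_v$ is a permutation of $[k_v]$. Call $(\sigma(v),\tau_v)$ the *action of $\omega$ at $v$*. It is *trivial* if it equals $(v,\mathrm{id})$.

For $S\subseteq V$, let $A_S$ be the group of automorphisms of the model that fix every $v$ with $S\not\subseteq U(v)$. Let $W_S$ be the subgroup of $W$ that acts trivially at all these vertices. Thus $W_\emptyset=W$, and

$$|W_S|=|A_S|\prod_{v:\,S\subseteq U(v)}k_v!\,. \tag{6}$$

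For a point $x$ with support $S$ and for $\omega\in W_S$, define the *conditional map*

$$c_{x,\omega}(y)=\begin{cases}\omega(y),&y_S=x_S,\\ y,&\text{otherwise.}\end{cases}$$

It is a permutation, because $\omega$ leaves the coordinates in $S$ unchanged. List the points of $\mathcal X$ as $x^1,\dots,x^N$ in order of nondecreasing support size.

**Theorem 3.9:** *Let the model be reduced and tame, for example the reduced form of any discrete UGM. The symmetries of $\mathcal C$ are exactly the compositions*

$$c_{x^1,\omega_1}\circ\cdots\circ c_{x^N,\omega_N},\qquad \omega_i\in W_{\operatorname{supp}x^i}, \tag{7}$$

*and this expression is unique. The symmetry group has order*

$$\prod_{v\in V}(k_v!)^{N_{U(v)}}\ \prod_{S\subseteq V}|A_S|^{\prod_{u\in S}(k_u-1)}. \tag{8}$$

**Proof:** *Step 1: conditional maps are symmetries.* Let $f$ depend only on a facet $K$, and let $c=c_{x,\omega}$ with $S=\operatorname{supp}x$. Every $v\in K$ has $U(v)\subseteq K$. If $S\not\subseteq K$, then $\omega$ acts trivially on $K$, and $f\circ c=f$. If $S\subseteq K$, then $f$ and $f\circ\omega$ each depend on a facet containing $S$, so

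$$f\circ c=f+\mathbf1[y_S=x_S]\,(f\circ\omega-f)\in L .$$

*Step 2: local forms.* A *local form* of a permutation $\pi$ is a family $(\omega_x)_{x\in\mathcal X}$ in $W$ such that $\pi(x)=\omega_x(x)$, and the action $(\sigma_x(v),\tau_{v,x})$ of $\omega_x$ at $v$ depends only on $x_{U(v)}$. A conditional map has the local form equal to $\omega$ where its condition holds and to the identity elsewhere.

A local form is unique. Automorphisms preserve levels, and vertices of equal level do not dominate each other. So varying $x_v$ alone changes exactly one coordinate of $\pi(x)$ at level $r(v)$. That coordinate is $\sigma_x(v)$, and its values give $\tau_{v,x}$.

If $\pi$ and $\tilde\pi$ have local forms $(\omega_x)$ and $(\tilde\omega_x)$, then $\tilde\pi\circ\pi$ has the local form $(\tilde\omega_{\pi(x)}\circ\omega_x)$. To see this, note that $U(u)\subseteq U(v)$ for $u\in U(v)$. Hence $x_{U(v)}$ determines the coordinates of $\pi(x)$ on $\sigma_x(U(v))=U(\sigma_x(v))$.

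*Step 3: every symmetry $\pi$ has a local form.* All blocks are singletons. Proposition 3.3 and Lemmas 3.5 and 3.6 therefore give automorphisms $\sigma_x$ and permutations $\tau_{v,x}$ with

$$\pi(x)_{\sigma_x(v)}=\tau_{v,x}(x_v),$$

where $(\sigma_x(v),\tau_{v,x})$ depends only on the coordinates in $V_{>r(v)}$.

Let $K$ be a facet. By Proposition 3.3, $\pi$ maps the $K$-cylinder through $x$ onto a cylinder of some facet $K'$. For $u\notin K$, varying $x_u$ stays in the cylinder and changes $\pi(x)_{\sigma_x(u)}$. Thus $K'\subseteq\sigma_x(K)$, and the two facets are equal. It follows that

$$x_K=y_K\ \Longrightarrow\ \pi(x)\text{ and }\pi(y)\text{ agree on }\sigma_x(K). \tag{9}$$

Now let $v\in K$ and $x_K=y_K$. Write $x[a]$ and $y[a]$ for these points with coordinate $v$ set to $a$, and put $w=\sigma_x(v)=\sigma_{x[a]}(v)$. By (9),

$$\pi(y[a])_w=\pi(x[a])_w=\tau_{v,x}(a).$$

At level $r(v)$, the only coordinate of $\pi(y[a])$ that varies with $a$ is $\sigma_y(v)$. Hence $\sigma_y(v)=w$ and $\tau_{v,y}=\tau_{v,x}$.

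So the action at $v$ depends only on $x_K$ for each facet $K\ni v$, and it does not depend on $x_v$. These facets intersect in $U(v)\cup\{v\}$, so the action depends only on $x_{U(v)}$.

*Step 4: factorization.* Suppose that the local form of a symmetry $\pi$ is the identity at $x^1,\dots,x^{i-1}$. Put $x=x^i$ and $S=\operatorname{supp}x$. If $S\not\subseteq U(v)$, setting a coordinate in $S\setminus U(v)$ to zero gives an earlier point with the same action at $v$. Hence $\omega_x\in W_S$.

No earlier point agrees with $x$ on $S$, whereas $\pi(x)$ does. By the composition rule, the local form of $c_{x,\omega_x}^{-1}\circ\pi$ is the identity at $x^1,\dots,x^i$. Induction on $i$ yields (7).

The local form of $c_{x^i,\omega_i}\circ\cdots\circ c_{x^N,\omega_N}$ at $x^i$ is $\omega_i$. The factors in (7) are therefore determined one after another. Finally, $\prod_{u\in S}(k_u-1)$ points have support $S$, and $N_{U(v)}$ points have support inside $U(v)$. Multiplying (6) over all points gives (8). ■

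**Corollary 3.10:** *Let the model be reduced and tame.*

(a) *Every symmetry merely permutes the variables and relabels their values if and only if no vertex dominates another.*

(b) *If the model has no nontrivial automorphism, its symmetries are exactly the maps $x\mapsto(\tau_{v,x}(x_v))_{v\in V}$ in which the permutation $\tau_{v,x}$ depends only on $x_{U(v)}$.*

**Proof:** The number (8) equals $|W|$ exactly when all the sets $U(v)$ are empty. In (b), Step 3 shows that each symmetry has the stated form, and (8) equals the number of such maps. ■

The group in (b) is the generalized wreath product, and (b) contains the theorem of Sei et al. (2009). Indeed, their models are tame. When the numbers $N_K$ are distinct, an automorphism fixes every facet and hence every vertex of the reduced form.

**Example 3.11:** Consider the path $X_1-X_2-X_3$. If $k_1\ne k_3$, the symmetry group has order $k_2!\,(k_1!\,k_3!)^{k_2}$. If $k_1=k_3$, formula (8) has the further factor $2^{k_2}$. The reason is that $X_1$ and $X_3$ may be exchanged separately for each value of $X_2$. Thus a symmetry need not induce any single permutation of the cliques.

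**Remark 3.1:** Tameness cannot be omitted from Theorem 3.9. For three binary variables whose facets are the three pairs, $L$ is the orthogonal complement of the parity function. The symmetry group has order $2\cdot(4!)^2=1152$, while (8) gives $48$. This model is not a UGM, and Theorem 3.7 still applies to it.

## 4. Conclusion and discussion

The concept class of a discrete UGM determines the graph and the numbers of values up to merging twins, and its unlabelled one-inclusion graph already does so. The identification used by Luo and Li (2023) thus accounts for every pair of UGMs with isomorphic classes. After twins are merged, all symmetries are built from relabellings of values and automorphisms of the graph, applied conditionally on dominating variables.

Two questions remain. Theorem 3.7 classifies all hierarchical models, but we have not determined the symmetry groups of those that are not tame. It would also be interesting to decide when one induced class is isomorphic to the restriction of another to part of its domain, since compression schemes pass to restrictions.
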